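# A Short Proof of Consistency for Normalized Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the theorems of Krzyżak and Schäfer on the consistency of normalized radial basis function networks trained by least squares. The proof yields strong consistency under weaker growth conditions than were required for weak consistency. It covers every kernel that is not constant on $(0,\infty)$, and this restriction is necessary.**

***Index Terms*—Covering numbers, least squares, nonparametric regression, normalized radial basis function networks, strong consistency.**

## I. Introduction

A normalized radial basis function (NRBF) network predicts by averaging its weights, in proportions that depend on the distances from the input to a set of centers. The model goes back to Moody and Darken [18] and Specht [20], and Benaïm [1] proved universal approximation for Gaussian units.

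We use the following terms.

i) A *kernel* is a left-continuous, nonincreasing function $K:[0,\infty)\to[0,\infty)$ that is not identically zero. Constant factors in $K$ do not affect the networks or the results, so we take $K(0)=1$. The kernel is of *window type* if it has no values in $(0,\delta)$ for some $\delta\in(0,1]$. It has *unbounded support* if it is positive everywhere.

ii) A *node* is a function $\varphi(x)=K((x-c)^TA(x-c))$ on $\mathbb R^d$, with center $c\in\mathbb R^d$ and a symmetric, positive definite matrix $A$.

iii) A *network* with nodes $\varphi_1,\dots,\varphi_j$ and real weights $w_1,\dots,w_j$ is the function

$$f(x)=\frac{\sum_{i=1}^j w_i\varphi_i(x)}{\sum_{i=1}^j\varphi_i(x)},\qquad 0/0:=0.$$

In particular, $|f|\le\max_i|w_i|$.

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with $\boldsymbol EY^2<\infty$. Write $\mu$ for the distribution of $X$ and $r(x)=\boldsymbol E[Y\mid X=x]$. The data $D_n$ are the first $n$ terms of a sequence of independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$. The risk and the empirical risk of a function $f$ are

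$$J(f)=\boldsymbol E|f(X)-Y|^2,\qquad J_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2 .$$

With $J^*=J(r)$ we have

$$J(f)-J^*=\|f-r\|^2_{L_2(\mu)}.\tag{1}$$

An *estimate* $f_n$ is a network whose parameters are measurable functions of $D_n$. Its risk is computed with $D_n$ held fixed. It is **strongly (weakly) consistent** if $J(f_n)\to J^*$ almost surely (in probability).

Xu *et al.* [21] studied NRBF estimates with centers at the data points. Krzyżak and Schäfer [12] proved consistency when all parameters are fitted by least squares. The later papers [13], [11] return to consistency and also consider rates. Their abstracts announce no simpler proof, and we know of none.

The proof in [12] imports a covering bound of Krzyżak *et al.* [10], the uniform deviation inequality of Pollard [19], which it uses twice, and a theorem of Lugosi and Zeger [16] that reduces the problem to bounded $Y$. The present proof invokes none of these results. It makes three simplifications.

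- **Only one inequality between $J$ and $J_n$ is proved.** We show that $\limsup J(f_n)\le\limsup J_n(f_n)$. In this direction, discarding the observations where $|Y_i|$ exceeds the weight bound costs nothing, so the reduction theorem is replaced by one line. The opposite direction is needed only for a fixed network, where it is the law of large numbers.
- **One identity handles the normalization.** Identity (5) below replaces the term-by-term comparison of two quotients.
- **Approximation is made a linear problem.** Flat nodes of weight zero make the denominator nearly constant. No smoothing, random centers or second uniform law of large numbers is needed.

Besides elementary measure and Hilbert space theory, we use only the strong law of large numbers and the fact that a finite signed measure with vanishing Fourier transform is zero.

Several ideas are borrowed. From [12] we keep the plan of covering a network node by node using a lower bound on its denominator, as well as the comparison of two kernels in Theorem 2. Lemma 1 reproves a bound of the kind in [10] by the sampling argument of Dudley [4] and the classical count of cells cut out by hyperplanes (cf. Cover [2]). Multiplicative comparisons of risk and empirical risk are well known; see Haussler [6], Györfi *et al.* [5, Ch. 11], and Lecué and Mendelson [14]. Our symmetrization is of the offset type used by Liang *et al.* [15] and Zhivotovskiy and Hanneke [22], and the value of one-sided bounds under heavy tails was stressed by Mendelson [17]. The second half of Lemma 4 adapts the duality argument of Cybenko [3] and Hornik [7], [8], with a Fourier integral as in Irie and Miyake [9].

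Section II states the theorems, Section III proves four lemmas, and Section IV combines them.

## II. Consistency of the Estimates

Let $k_n,L_n,R_n,B_n\to\infty$. Let $\mathcal F_n$ consist of the networks with at most $k_n$ nodes, weights in $[-B_n,B_n]$, centers of norm at most $R_n$, and matrices with eigenvalues at most $L_n$. Let $\hat f_n\in\mathcal F_n$ be an estimate with

$$J_n(\hat f_n)\le\inf_{f\in\mathcal F_n}J_n(f)+o(1).\tag{2}$$

This includes exact minimizers.

*Theorem 1:* Let $K$ be nonconstant on $(0,\infty)$ and let $\boldsymbol EY^2<\infty$. Then $\hat f_n$ is strongly, and hence weakly, consistent in each of the following cases.

a) $K$ is of window type and

$$\frac{B_n^2k_n}{n}\log(B_n^2k_n)\to0.$$

Here $X$ is arbitrary, and $L_n=R_n=\infty$ is allowed.

b) $K$ has unbounded support, $\|X\|\le Q<\infty$ almost surely, and

$$\frac{B_n^2k_n}{n}\log\frac{B_n^2}{K(4R_n^2L_n)}\to0.$$

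Theorem 1 of [12] has $B_n^4$ in place of $B_n^2$ in front of the logarithms, and it adds $B_n^4\le n/((1+\beta)\log n)$ for strong consistency. Its growth conditions therefore imply ours.

Nonconstancy of $K$ is not stated in [12], but it is implicit there. The denseness proof in [12] divides by $\int K(\|y\|^2)\,dy$, so it needs this integral to be positive and finite, which is a stronger condition. Nonconstancy is also necessary. If $K$ is constant on $(0,\infty)$, every network is constant off its centers. For $X$ uniform on $[0,1]^d$ and $Y$ its first coordinate, every network then has $J(f)-J^*\ge1/12$.

The second theorem of [12] concerns kernels that are positive on $[0,s)$ and zero on $[s,\infty)$ for some $s>0$. For $0<\delta\le1$ put

$$K^{-1}(\delta)=\sup\{v:K(v)\ge\delta\},\qquad K^{(\delta)}=\max\{K,\delta\}\,\mathbf 1_{[0,s]},$$

and let $f^{(\delta)}$ be the network with the parameters of $f$ and kernel $K^{(\delta)}$. Take positive sequences $\ell_n,\delta_n\to0$. Let $\mathcal F_n'$ consist of the networks in $\mathcal F_n$ whose matrices have all eigenvalues at least $\ell_n$.

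*Theorem 2:* For such a kernel, let the estimate $\hat f_n\in\mathcal F_n'$ minimize $J_n(f^{(\delta_n)})$ over $\mathcal F_n'$, up to $o(1)$. Suppose that $X$ has a bounded density, $\boldsymbol EY^2<\infty$, and

$$\frac{B_n^2k_n}{n}\log\frac{B_n^2k_n}{\delta_n}\to0,\tag{3}$$

$$\frac{B_n^2k_n}{\ell_n^{d/2}}\left(s^{d/2}-K^{-1}(\delta_n)^{d/2}\right)\to0.\tag{4}$$

Then $\hat f_n$ is strongly consistent.

Again, [12] has $B_n^4$ in the leading factors.

*Examples:* Let $0<q<1$. For $K=\mathbf 1_{[0,1]}$, strong consistency holds if $B_n^2k_n=O(n^q)$. For $K(v)=e^{-v}$ and bounded $X$, it holds if $B_n^2k_nR_n^2L_n=O(n^q)$. Theorem 1 b) also covers $K(v)=1/(1+v)$, for which $\int K(\|y\|^2)\,dy=\infty$ when $d\ge2$.

## III. Tools for the Proofs

### A. Covering Numbers

Let $V=(d+1)(d+2)/2$, the number of coefficients of a quadratic polynomial on $\mathbb R^d$.

*Lemma 1:* There is an $m_0\ge2$, depending only on $d$, with the following property. For every integer $m\ge m_0$ and every probability measure $\nu$ on $\mathbb R^d$, the set of all nodes can be split into at most $m^{3V}$ parts of $L_1(\nu)$-diameter at most $2/m$.

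*Proof:* First, $p$ affine inequalities on $\mathbb R^V$ have at most $(p+1)^V$ patterns of truth values. This is clear if $p=0$ or $V=0$. By induction, the first $p-1$ inequalities give at most $p^V$ convex cells. The last inequality splits only cells that meet its boundary hyperplane, and by induction there are at most $p^{V-1}$ of these. Finally, $p^V+p^{V-1}\le(p+1)^V$.

Draw $m^2$ independent points $(\xi_l,t_l)$ from the product of $\nu$ and the uniform distribution on $(0,1)$. For each node $\varphi=K\circ q$, record which of the inequalities $\varphi(\xi_l)\ge t_l$ hold. By monotonicity and left-continuity, these read

$$q(\xi_l)\le\sup\{v:K(v)\ge t_l\}.$$

Each is either always true or an affine inequality in the coefficients of $q$. So there are at most $(m^2+1)^V\le M:=m^{3V}$ different records.

Suppose that $M+1$ nodes have pairwise $L_1(\nu)$-distances greater than $1/m$. One random point distinguishes two nodes with probability equal to their distance. Hence two of these nodes share a record with probability at most

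$$(M+1)^2(1-1/m)^{m^2}\le(m^{3V}+1)^2e^{-m},$$

which is less than one for $m\ge m_0(d)$. Some draw then gives $M+1$ different records, a contradiction.

A maximal family of nodes with pairwise distances greater than $1/m$ therefore has at most $M$ members. Assign each node to a member within distance $1/m$. □

Fix a Borel set $\mathcal X$ with $\mu(\mathcal X)=1$. For $0<\kappa\le1$, let $\mathcal G(k,B,\kappa)$ consist of the networks with $j\le k$ nodes and weights in $[-B,B]$ whose *mean node* $S=\frac1j\sum_{i=1}^j\varphi_i$ takes no value in $(0,\kappa)$ on $\mathcal X$.

*Lemma 2:* Let $m\ge m_0$ and let $\nu$ be a probability measure on $\mathcal X$. Then $\mathcal G(k,B,\kappa)$ has a subset of at most $m^{(3V+2)k}$ networks such that every member of $\mathcal G(k,B,\kappa)$ is within $L_1(\nu)$-distance $6B/(\kappa m)$ of one of them.

*Proof:* Split the nodes as in Lemma 1, and split $[-B,B]$ into $m$ equal intervals. Put two networks in the same group if they have the same number of nodes and their corresponding nodes and weights lie in the same parts. There are at most $\sum_{j=1}^km^{(3V+1)j}\le m^{(3V+2)k}$ groups. Choose one network from each.

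Let $f$ and $\tilde f$ be in the same group. Since $\sum_i(\tilde w_i-\tilde f)\tilde\varphi_i=0$,

$$S\,(f-\tilde f)=\frac1j\sum_{i=1}^j(w_i-\tilde w_i)\varphi_i+\frac1j\sum_{i=1}^j(\tilde w_i-\tilde f)(\varphi_i-\tilde\varphi_i).\tag{5}$$

Where $S\ge\kappa$, this gives

$$|f-\tilde f|\le\frac{2B}{m}+\frac{2B}{\kappa j}\sum_{i=1}^j|\varphi_i-\tilde\varphi_i|.$$

By symmetry the same bound holds where $\tilde S\ge\kappa$. At all other points of $\mathcal X$, both networks vanish. Integration gives $\|f-\tilde f\|_{L_1(\nu)}\le2B/m+4B/(\kappa m)\le6B/(\kappa m)$. □

### B. A One-Sided Risk Bound

*Lemma 3:* Suppose that $\boldsymbol EY^2<\infty$, $B_n\to\infty$, $0<\kappa_n\le1$, and

$$\frac{B_n^2k_n}{n}\log\frac{B_n^2}{\kappa_n}\to0.\tag{6}$$

Let $f_n$ be any estimates that lie in $\mathcal G(k_n,B_n,\kappa_n)$ for large $n$. The kernel may depend on $n$. Then

$$\limsup_{n\to\infty}J(f_n)\le\limsup_{n\to\infty}J_n(f_n)\quad\text{almost surely.}$$

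*Proof:* Fix $\epsilon\in(0,1)$, let $n$ be large, and write $k,B,\kappa$ for $k_n,B_n,\kappa_n$.

1\) *Truncation:* For $|f|\le B$ put $h_f(x,y)=|f(x)-y|^2\mathbf 1_{\{|y|\le B\}}$. Then $0\le h_f\le4B^2$ and $|h_f-h_g|\le4B|f-g|$. Since $|f(x)-y|\le2|y|$ when $|y|>B$,

$$\frac1n\sum_{i=1}^nh_f(Z_i)\le J_n(f),\qquad \boldsymbol Eh_f(X,Y)\ge J(f)-\eta_n,\tag{7}$$

where $\eta_n=4\boldsymbol E[Y^2\mathbf 1_{\{|Y|>B_n\}}]\to0$.

2\) *An exponential moment:* Let $Z_1',\dots,Z_n'$ be an independent copy of $D_n$. For $\sigma\in\{-1,1\}^n$ define

$$\Delta_\sigma(f)=\sum_{i=1}^n\Big[\sigma_i\big(h_f(Z_i')-h_f(Z_i)\big)-\epsilon\big(h_f(Z_i')+h_f(Z_i)\big)\Big],$$

and write $\Delta(f)$ when all $\sigma_i=1$. Put $\lambda=\epsilon/(2B^2)$. For $a,a'\in[0,4B^2]$,

$$\cosh(\lambda(a'-a))\le e^{\lambda^2(a'-a)^2/2}\le e^{\lambda\epsilon(a'+a)}.$$

Multiplying over $i$ shows that, for fixed samples and any fixed $g$ with $|g|\le B$,

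$$2^{-n}\sum_\sigma e^{\lambda\Delta_\sigma(g)}\le1.\tag{8}$$

Apply Lemma 2 to the empirical measure of the $2n$ inputs, with $m=\lceil96B^2/(\kappa\epsilon)\rceil$. It gives at most $N=m^{(3V+2)k}$ networks, not depending on $\sigma$. For each $f\in\mathcal G(k,B,\kappa)$, one of them, $g$, satisfies

$$|\Delta_\sigma(f)-\Delta_\sigma(g)|\le(1+\epsilon)\cdot4B\cdot2n\cdot\frac{6B}{\kappa m}\le n\epsilon\quad\text{for all }\sigma.\tag{9}$$

Let $f_{n,\sigma}$ be the estimate computed after exchanging $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$. The exchange preserves the joint distribution of the samples, so $\Delta_\sigma(f_{n,\sigma})$ is distributed as $\Delta(f_n)$. By (8) and (9),

$$\boldsymbol Ee^{\lambda\Delta(f_n)}=\boldsymbol E\Big[2^{-n}\sum_\sigma e^{\lambda\Delta_\sigma(f_{n,\sigma})}\Big]\le Ne^{\lambda n\epsilon}.$$

3\) *Passage to the limit:* Put $U_n=\boldsymbol E[\Delta(f_n)\mid D_n]/n$. By (7),

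$$U_n\ge(1-\epsilon)J(f_n)-(1+\epsilon)J_n(f_n)-\eta_n.$$

The inequalities of Markov and Jensen give

$$\boldsymbol P(U_n>2\epsilon)\le e^{-2\lambda n\epsilon}\,\boldsymbol Ee^{\lambda\Delta(f_n)}\le N\exp\left(-\frac{n\epsilon^2}{2B^2}\right).$$

By (6), $n/B^2\to\infty$, and both $\log N$ and $\log B^2$ are $o(n/B^2)$. Hence also $\log n=\log B^2+\log(n/B^2)=o(n/B^2)$. The probability is therefore at most $n^{-2}$ for large $n$. By the Borel–Cantelli lemma, almost surely

$$(1-\epsilon)\limsup_n J(f_n)\le(1+\epsilon)\limsup_n J_n(f_n)+2\epsilon.$$

Let $\epsilon\downarrow0$ along a sequence. □

### C. Denseness

We write $K(v+)$ for the right limit of $K$ at $v$ and $K(\infty)$ for its limit at infinity. Nonconstancy on $(0,\infty)$ means that $K(0+)>K(\infty)$.

*Lemma 4:* If $K(0+)>K(\infty)$, the networks are dense in $L_2(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$.

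*Proof:* 1) *Every linear combination $u=\sum_{i=1}^j a_i\varphi_i$ of nodes is a limit of networks.* Put $\theta=K(0+)>0$ and choose a point $c$ that is not an atom of $\mu$. Give $\varphi_i$ the weight $N\theta a_i$, and add $N$ copies of the node $K(t\|x-c\|^2)$ with weight zero. For $x\ne c$, the resulting network satisfies

$$\frac{N\theta\,u(x)}{\sum_i\varphi_i(x)+NK(t\|x-c\|^2)}\longrightarrow\frac{u(x)}{1+\sum_i\varphi_i(x)/(N\theta)}\qquad(t\downarrow0).$$

It is bounded by $N\theta\max_i|a_i|$, so the convergence holds in $L_2(\mu)$. As $N\to\infty$, the right-hand side tends uniformly to $u$.

2\) *The nodes span a dense subspace.* Let $\gamma\in L_2(\mu)$ be orthogonal to every node. We show that $\gamma=0$. Fix $a\in\mathbb R^d\setminus\{0\}$ and put $\psi(z)=K(z^2+)$. For all but countably many $b\in\mathbb R$, the point $c=ba/\|a\|^2$ is not an atom. The node with center $c$ and matrix $aa^T+tI$ is

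$$K\big((a^Tx-b)^2+t\|x-c\|^2\big),$$

which tends to $\psi(a^Tx-b)$ for $x\ne c$ as $t\downarrow0$. By dominated convergence, $\gamma$ is orthogonal to this limit. With $\tau(z)=\psi(z)-\psi(z+1)$, it follows that

$$\int\tau(a^Tx-b)\,\gamma(x)\,\mu(dx)=0\quad\text{for almost all }b.\tag{10}$$

The function $\tau$ is bounded, is nonnegative on $[0,\infty)$, and satisfies $\tau(-1-z)=-\tau(z)$. By telescoping,

$$\int_0^\infty\tau(z)\,dz=\int_0^1\big(\psi(z)-K(\infty)\big)\,dz\in(0,1].$$

So $\tau$ is a nonzero element of $L_1(\mathbb R)$. Its continuous Fourier transform $\hat\tau(\omega)=\int\tau(z)e^{-\mathrm i\omega z}dz$ is therefore nonzero at some $\omega\neq0$. Multiply (10) by $e^{\mathrm i\omega b}$ and integrate over $b$. Fubini's theorem gives

$$\hat\tau(\omega)\int e^{\mathrm i\omega a^Tx}\,\gamma(x)\,\mu(dx)=0.$$

Since $a\ne0$ was arbitrary, the Fourier transform of the finite signed measure $\gamma\,d\mu$ vanishes off the origin, and by continuity everywhere. Thus $\gamma=0$ in $L_2(\mu)$. □

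## IV. Proofs of the Theorems

*Proof of Theorem 1:* In case a), take $\mathcal X=\mathbb R^d$. A nonzero value of a mean node is at least $\kappa_n:=\delta/k_n$. In case b), take $\mathcal X=\{x:\|x\|\le Q\}$. Once $R_n\ge Q$, every admissible center and matrix satisfy $(x-c)^TA(x-c)\le4R_n^2L_n$ on $\mathcal X$. Every mean node is then at least $\kappa_n:=K(4R_n^2L_n)$ there.

In both cases, $\mathcal F_n\subseteq\mathcal G(k_n,B_n,\kappa_n)$ for large $n$, and (6) holds. Any fixed network $g$ belongs to $\mathcal F_n$ for large $n$. Lemma 3, (2), and the strong law of large numbers give

$$\limsup_nJ(\hat f_n)\le\limsup_nJ_n(\hat f_n)\le\lim_nJ_n(g)=J(g)\quad\text{almost surely.}$$

By Lemma 4 and (1), $J(g)\to J^*$ along some sequence of networks $g$. Since $J(\hat f_n)\ge J^*$, the theorem follows. □

*Proof of Theorem 2:* The networks $f$ and $f^{(\delta)}$ agree outside the union $E(f,\delta)$ of the shells

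$$\{x:K^{-1}(\delta)<(x-c_i)^TA_i(x-c_i)\le s\}.$$

If $f$ has at most $k$ nodes and all eigenvalues are at least $\ell$, the volume formula for ellipsoids gives

$$\mu(E(f,\delta))\le Ck\,\ell^{-d/2}\left(s^{d/2}-K^{-1}(\delta)^{d/2}\right),\tag{11}$$

where $C$ is the bound on the density times the volume of the unit ball. Put $f_n=\hat f_n^{(\delta_n)}$. By (4) and (11),

$$\|\hat f_n-f_n\|^2_{L_2(\mu)}\le4B_n^2\,\mu(E(\hat f_n,\delta_n))\to0.$$

In view of (1), it suffices to show that $J(f_n)\to J^*$ almost surely.

By (3), Lemma 3 applies to $f_n$ with $\mathcal X=\mathbb R^d$, kernel $K^{(\delta_n)}$, and $\kappa_n=\delta_n/k_n$. Fix $\delta\in(0,1)$ and a network $g$ with kernel $K$ and weights bounded by $W$. For large $n$ we have $g\in\mathcal F_n'$ and $E(g,\delta_n)\subseteq E(g,\delta)$, so

$$J_n(f_n)\le J_n(g^{(\delta_n)})+o(1)\le J_n(g)+\frac1n\sum_{i=1}^n(W+|Y_i|)^2\,\mathbf 1_{E(g,\delta)}(X_i)+o(1).$$

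Lemma 3 and the strong law give, almost surely,

$$\limsup_nJ(f_n)\le J(g)+\boldsymbol E\big[(W+|Y|)^2\,\mathbf 1_{E(g,\delta)}(X)\big].$$

Let $\delta\downarrow0$ along a sequence. Then $K^{-1}(\delta)\uparrow s$, so the last term tends to zero by (11) and dominated convergence. Finally, let $J(g)\to J^*$ by Lemma 4. □

## V. Conclusion

Least squares NRBF estimates are consistent because their risk is asymptotically no larger than their empirical risk, which in turn is asymptotically no larger than the risk of any fixed network. Proving only these two inequalities gives both theorems of [12] from first principles, with $B_n^2$ in place of $B_n^4$ and no separate condition for almost sure convergence. We do not claim that the resulting growth conditions are the weakest possible.
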